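# Limits of Group Subproblem Bounds for Multi-stage Stochastic Programs with Nested Mean-CVaR on Trees with Fixed Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Group subproblem bounds partition the scenarios of a stochastic program and let each group choose its own policy. With an expectation objective, one solve per group computes this relaxation exactly. With a nested risk measure, the objective still couples the groups. We determine the worst-case price of this coupling for nonnegative costs on a uniform $r$-ary tree with $n$ random stages and the same coherent risk measure $\rho\ge\mathbb E$ at every node. It is governed by a constant $\Gamma$, defined by the $p$-convexity and $p$-concavity of $\rho$, which exceeds one for every mean-CVaR other than the mean and the maximum. When $\Gamma>1$, we give a bound that is valid for every partition and within a factor $O(n^2\Gamma^n)$ of the relaxation. Conversely, for some partitions, every deterministic method that accesses the problem only through group subproblems loses a factor $\Gamma^{n-o(n)}$. This holds with arbitrary, adaptively chosen objectives and $\exp(e^{o(n)})$ solves, on instances where the relaxation itself is exact. For mean-CVaR with sufficiently large $r$, we compute $\Gamma$ in closed form and attain the rate with one solve per group.

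**Keywords:** Stochastic programming; Scenario grouping; Dynamic measures of risk; CVaR; Oracle complexity.

## 1 Introduction

Mixed-integer multi-stage stochastic programs are often too large to solve directly. A common way to bound them is to divide the scenarios into groups, solve a problem for each group, and combine the results. Sandıkçı et al. [2013] develop such bounds for risk-neutral two-stage problems, and Maggioni and Pflug [2016] treat multi-stage problems. Maggioni and Spinelli [2026] survey the area.

Mahmutoğulları et al. [2016] carry this approach over to nested mean-CVaR. They divide the risk aversion of the first random stage between the subproblems and the step that combines them. Bayraksan et al. [2024] give related criteria for ambiguity sets defined by $\phi$-divergences and the Wasserstein distance. The experiments of Mahmutoğulları et al. favor partitions that spread each group across the tree. For such partitions, however, their bound can exceed the optimal value (Example 1 below). This raises the question of how good a valid bound can be when groups cut across subtrees.

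We answer this question for trees with fixed branching and nonnegative costs. The benchmark is the value $z_{\mathcal S}$ obtained when each group of the partition $\mathcal S$ chooses its own policy and the true nested risk measure is applied to the result. Let $\Lambda(\mathcal S,m)$ be the best worst-case ratio of $z_{\mathcal S}$ to a valid bound computed deterministically from $m$ group subproblems. Consider a uniform tree with $N=r^n$ scenarios and a one-step risk measure $\rho\ge\mathbb E$ whose constant $\Gamma$, defined in Section 2.2, exceeds one. Our main result is that, for all $m\ge4N^2$,

$$\frac{c\,\Gamma^n}{n^{3/2}(n+\ln m)}\;\le\;\max_{\mathcal S}\Lambda(\mathcal S,m)\;\le\;C\,n^2\,\Gamma^n, \tag{1}$$

where $c,C>0$ depend only on $r$ and $\rho$. The left inequality covers any choice of risk parameters, probabilities, multipliers and variable fixings in the subproblems. Improving the base $\Gamma$ therefore takes doubly exponentially many solves. For $\mathrm{CVaR}_{1/2}$ with four branches per node, $\Gamma^n=N^{1/4}$.

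The partition that gives the left inequality is specially constructed. We also treat the cyclic partition *index2* of Mahmutoğulları et al. with a fixed number $J$ of groups. For every mean-CVaR other than the mean and the maximum, and $J\le m\le\exp(N^{1/3})$, the best ratio tends to $J$ as the horizon grows. A trivial bound already achieves this ratio.

The closest quantitative work is that of Iancu et al. [2015], who study approximation factors between a given nested risk measure and a given static one. Here the comparison is with all methods based on group subproblems. Our proofs borrow several ideas:

- Aubrun and Nechita [2011] use large deviations of tensor powers to characterize $\ell_p$ norms. Proposition 3 is in that spirit and uses Shannon's random covering argument.
- The counting of transcripts in Proposition 4 is the set disjointness argument used by Nisan [2002].
- The upper estimate rounds a configuration relaxation at random, as Deng et al. [2022] do for two nested norms. Its multipliers coordinate the subproblems, as in the dual decomposition of Collado et al. [2012].

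Section 2 defines the model and the constant $\Gamma$. Section 3 proves (1) and the result for a fixed number of groups. Section 4 evaluates $\Gamma$ for mean-CVaR, and Section 5 concludes.

## 2 Risk-averse Multi-stage Problems and Group Subproblems

Fix $r\ge2$ and write $[r]=\{1,\dots,r\}$. A problem with $T$ stages has $n=T-1\ge1$ random stages. The nodes of depth $k$ are the words in $[r]^k$, and $\Omega=[r]^n$ consists of $N=r^n$ equally likely scenarios. Powers of vectors are taken coordinatewise, $\langle\cdot,\cdot\rangle$ is the unweighted scalar product, and $p'$ is defined by $1/p+1/p'=1$.

### 2.1 Nested Measures of Risk

Throughout, $\rho:\mathbb R^r\to\mathbb R$ is a coherent measure of risk [Artzner et al., 1999] with $\rho\ge\mathbb E$. On nonnegative vectors it coincides with the monotone norm $\rho(|\cdot|)$.

For a monotone norm $\sigma$ on $\mathbb R^r$, define its nested version on nonnegative vectors indexed by $[r]^k$ by

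$$\sigma_0(X)=X,\qquad \sigma_k(X)=\sigma\big(\sigma_{k-1}(X(1,\cdot)),\dots,\sigma_{k-1}(X(r,\cdot))\big).$$

Let $\sigma^*$ be the dual norm and $\sigma_k^*$ its nested version. Induction on $k$ gives

$$\sigma_k(x_1\otimes\dots\otimes x_k)=\prod_t\sigma(x_t),\qquad \langle q,X\rangle\le\sigma_k^*(q)\,\sigma_k(X),\qquad \rho_k\ge\mathbb E. \tag{2}$$

The objective is $\varrho=\rho_n$, applied to the total cost. For $v\in[r]^k$, put $\varrho_v(Z)=\rho_{n-k}(Z(v,\cdot))$. Then

$$\varrho(Z)=\rho_k\big((\varrho_v(Z))_{v\in[r]^k}\big). \tag{3}$$

### 2.2 Convexity and Concavity Constants

For $1\le p\le\infty$, let $M^{(p)}(\sigma)$ and $M_{(p)}(\sigma)$ be the smallest constants such that, for every finite family of nonnegative vectors $x_i$,

$$\sigma\Big(\big(\textstyle\sum_i x_i^p\big)^{1/p}\Big)\le M^{(p)}(\sigma)\big(\sum_i\sigma(x_i)^p\big)^{1/p},\qquad \big(\sum_i\sigma(x_i)^p\big)^{1/p}\le M_{(p)}(\sigma)\,\sigma\Big(\big(\sum_i x_i^p\big)^{1/p}\Big).$$

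Applying these inequalities at each node shows that

$$M^{(p)}(\sigma_k)\le M^{(p)}(\sigma)^k,\qquad M_{(p)}(\sigma_k)\le M_{(p)}(\sigma)^k. \tag{4}$$

We use two standard facts [Lindenstrauss and Tzafriri, 1979, Propositions 1.d.4 and 1.d.5]. First, $M_{(p)}(\sigma)=M^{(p')}(\sigma^*)$. Second, $M^{(p)}$ is nondecreasing and $M_{(p)}$ is nonincreasing in $p$.

For $p<\infty$, normalizing the $x_i$ gives

$$M^{(p)}(\sigma)=\max\{\sigma(y):y\ge0,\ y^p\in\mathcal C(\sigma)\},\qquad \mathcal C(\sigma)=\operatorname{conv}\{x^p:x\ge0,\ \sigma(x)\le1\}. \tag{5}$$

By Carathéodory's theorem, families of $r+1$ vectors suffice to define $M^{(p)}(\sigma)$, and the same is clear for $p=\infty$. Hence both constants are continuous in $1/p\in[0,1]$. Define

$$\Gamma=\min_{1\le p\le\infty}\max\{M^{(p)}(\rho),\,M_{(p)}(\rho)\}.$$

Since $\mathbb E\le\rho\le r\mathbb E$ on nonnegative vectors, taking $p=1$ shows that $\Gamma\le r$. Since $M^{(1)}=M_{(\infty)}=1$, the two curves cross. Thus, if $\Gamma>1$, there is a $p\in(1,\infty)$ with

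$$M^{(p)}(\rho)=M_{(p)}(\rho)=\Gamma. \tag{6}$$

### 2.3 Grouping Methods

An *instance* is a feasible multi-stage problem on the tree, possibly nonlinear and mixed-integer. Let $z^*$ be its optimal value and $\mathcal S=\{S_j\}_{j=1}^J$ a partition of $\Omega$. The problem of group $j$ keeps the variables and constraints on the paths to the scenarios in $S_j$. Let $\mathcal K_j$ be the set of total cost vectors of its feasible policies, extended by zero outside $S_j$. We assume that each $\mathcal K_j$ is a compact subset of $\mathbb R_+^\Omega$.

A feasible policy restricts to a feasible policy of each group. Therefore,

$$z_{\mathcal S}:=\min\{\varrho(Z^1+\dots+Z^J):Z^j\in\mathcal K_j\}\le z^*.$$

A *grouping method* is a deterministic procedure that knows the tree, $\rho$ and $\mathcal S$, and learns about the costs and constraints only through *solves*. In a solve, it selects a group and an arbitrary objective, which is a function of that group's decisions and costs with values in $\mathbb R\cup\{+\infty\}$. It receives an optimal policy and its cost vector, with ties broken arbitrarily. Each selection may depend on all earlier answers. The method must return a number $LB\le z^*$ on every instance.

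The *loss* of a method is the smallest $L\ge1$ such that $z_{\mathcal S}\le L\cdot LB$ on every instance. We write $\Lambda(\mathcal S,m)$ for the infimum of the losses of methods that use at most $m$ solves. For $\rho=\mathbb E$, the usual group bound gives $\Lambda(\mathcal S,J)=1$, so any larger loss is due to risk aversion.

The next example shows that validity needs care.

**Example 1:** Let $r=4$ and $n=2$. Take mean-CVaR with weight $0.5$ and level $0.8$, so that $\rho=\frac12\mathbb E+\frac12\max$. There is only one policy. Its costs are $(8,8,8,0)$ below the first second-stage node and $7$ elsewhere. Every second-stage node has risk $7$, so $z^*=7$.

Let $S_j$ contain the $j$th child of every second-stage node. This is the partition *index2* in Table 3 of Mahmutoğulları et al. [2016]. Their bound $\mathbb E\circ\rho$ averages the nested risks of the groups under the conditional probabilities. It equals

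$$\tfrac34\rho(8,7,7,7)+\tfrac14\rho(0,7,7,7)=\tfrac34\cdot\tfrac{61}8+\tfrac14\cdot\tfrac{49}8=7.25>z^*.$$

The proof of their Theorem 1 uses the same cost-to-go function in a group as in the full tree. That step is justified when groups are unions of second-stage subtrees, but it fails here.

## 3 Bounds

Section 3.1 constructs a bound that is valid for every partition. Sections 3.2 and 3.3 show that its growth rate cannot be improved. Section 3.4 treats a fixed number of groups.

### 3.1 A Valid Bound for Every Partition

Assume $\Gamma>1$ and take $p$ as in (6). We attach a multiplier $\lambda_v$ to each node. Let $\mathcal L=\mathcal L_0\times\dots\times\mathcal L_n$, where

$$\mathcal L_k=\{\lambda\in\mathbb R_+^{[r]^k}:\langle\lambda,X^p\rangle\le\rho_k(X)^p\text{ for all }X\ge0\}.$$

The set $\mathcal L$ is compact and convex, and has nonempty interior. For $\lambda\in\mathcal L$, define

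$$\Phi_\lambda(Z)=\frac1{n+1}\sum_{k=0}^n\Gamma^{-p(n-k)}\sum_{v\in[r]^k}\lambda_v\,\varrho_v(Z)^p,\qquad G(\lambda)=\sum_{j=1}^J\min_{Z\in\mathcal K_j}\Phi_\lambda(Z).$$

The function $G$ is concave. One solve per group gives its value and a supergradient.

**Proposition 1:** $G(\lambda)^{1/p}\le z_{\mathcal S}$ for all $\lambda\in\mathcal L$.

**Proof:** Let $Z=\sum_jZ^j$ attain $z_{\mathcal S}$. The $Z^j$ have disjoint supports, so $Z=(\sum_j(Z^j)^p)^{1/p}$. By (4), every $v\in[r]^k$ satisfies

$$\sum_j\varrho_v(Z^j)^p\le\Gamma^{p(n-k)}\varrho_v(Z)^p.$$

By (3) and the definition of $\mathcal L_k$, we have $\sum_{v\in[r]^k}\lambda_v\varrho_v(Z)^p\le\varrho(Z)^p$. Hence $G(\lambda)\le\sum_j\Phi_\lambda(Z^j)\le\varrho(Z)^p$. □

To estimate $z_{\mathcal S}$ from above, we let the groups draw their policies independently. Put $\ell=\lceil\log_2(4N)\rceil$.

**Proposition 2:** Let $Z^j\in\mathcal K_j$, $j\in[J]$, be independent random vectors, each taking finitely many values. Put $d_v=(\sum_j\mathbb E[\varrho_v(Z^j)^p])^{1/p}$ and $d^{(k)}=(d_v)_{v\in[r]^k}$. Then

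$$z_{\mathcal S}\le2r\ell\sum_{k=0}^n\rho_k(d^{(k)}).$$

**Proof:** Call group $j$ *heavy* at $v$ if $\varrho_v(Z^j)>2d_v$. The number $H_v$ of heavy groups is a sum of independent indicators. Markov's inequality gives $\mathbb EH_v\le1/2$. A union bound over sets of $\ell$ groups then gives $\Pr(H_v\ge\ell)\le2^{-\ell}\le1/(4N)$. There are fewer than $2N$ nodes. Hence, in some outcome, no group is heavy at the root and $H_v<\ell$ for all $v$. Fix this outcome and let $Z=\sum_jZ^j$.

For $\omega\in S_j$, let $k(\omega)$ be the largest depth on the path to $\omega$ at which $j$ is not heavy. Let $U^k$ agree with $Z$ where $k(\omega)=k$ and vanish elsewhere.

Consider $v\in[r]^k$. A group that contributes to $U^k$ below $v$ is not heavy at $v$, so its contribution has risk at most $2d_v$ there. If $k<n$, that group is heavy at a child of $v$, so at most $r\ell$ groups contribute. If $k=n$, at most one does. Thus $\varrho_v(U^k)\le2r\ell d_v$, and (3) gives $\varrho(U^k)\le2r\ell\rho_k(d^{(k)})$. The claim follows from $Z=\sum_kU^k$ and subadditivity. □

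**Algorithm 1** Lower bound for an arbitrary partition

1. Apply $4N$ steps of the center of gravity method to maximize $G$ over $\mathcal L$.
2. Return $LB=G(\lambda)^{1/p}$ for the best $\lambda$ evaluated.

**Theorem 1:** If $\Gamma>1$, then Algorithm 1 is a grouping method for every partition $\mathcal S$, and

$$\Lambda(\mathcal S,4NJ)\le4r\ell(n+1)\,\Gamma^n.$$

**Proof:** Validity is Proposition 1. We first show that, for $d\ge0$,

$$\rho_k(d)^p\le\Gamma^{pk}\max_{\lambda\in\mathcal L_k}\langle\lambda,d^p\rangle. \tag{7}$$

By scaling, we may suppose that the maximum is one. The set $\mathcal C(\rho_k)$ is compact, convex and downward closed in the nonnegative orthant. Any nonnegative point outside it therefore has scalar product greater than one with some $\lambda\in\mathcal L_k$. Hence $d^p\in\mathcal C(\rho_k)$, and (7) follows from (4) and (5).

Write $\Phi_\lambda(Z)=\langle\lambda,f(Z)\rangle$, where $f$ is continuous, and let $G^*=\max_{\mathcal L}G$. Apply the minimax theorem to $\mathcal L$ and $\sum_j\operatorname{conv}f(\mathcal K_j)$. It gives finitely supported random vectors $Z^j\in\mathcal K_j$, which we take to be independent, with

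$$G^*=\max_{\lambda\in\mathcal L}\sum_j\mathbb E\,\Phi_\lambda(Z^j).$$

In the notation of Proposition 2, inequality (7) and Jensen's inequality give

$$G^*\ge\frac{\Gamma^{-pn}}{n+1}\sum_{k=0}^n\rho_k(d^{(k)})^p\ge\Big(\frac{\Gamma^{-n}}{n+1}\sum_{k=0}^n\rho_k(d^{(k)})\Big)^p.$$

By Proposition 2, $z_{\mathcal S}\le2r\ell(n+1)\Gamma^n(G^*)^{1/p}$.

On a convex body of dimension $D$, the error of the center of gravity method after $t$ steps is at most $(1-1/e)^{t/D}$ times the range of the function [Bubeck, 2015, Theorem 2.1]. Here $D<2N$, $t=4N$ and $0\le G\le G^*$. The algorithm thus finds a $\lambda$ with $G(\lambda)\ge G^*/2$. □

Theorem 1 proves the right inequality in (1). It counts solves only and makes no claim about the time needed to choose the multipliers.

### 3.2 Disjoint Families in Nested Norms

The constant $M^{(p)}$ is defined by vectors that may overlap. We show that, after nesting, it is nearly attained by vectors with disjoint supports, and we control their number.

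**Proposition 3:** Let $\sigma$ be a monotone norm on $\mathbb R^r$, let $1<p<\infty$, and suppose $M=M^{(p)}(\sigma)>1$. There are $I,c>0$ with the following property. For every $k\ge0$ and $\tau=e^{kI}$, there exist $q\ge0$ with $\sigma_k^*(q)\le1$ and at least $c\tau/\sqrt{k+1}$ vectors $X_a\ge0$ with disjoint supports, such that

$$\sigma_k(X_a)\le1,\qquad\langle q,X_a\rangle\ge\frac{c\,M^k\,\tau^{-1/p'}}{\sqrt{k+1}}.$$

**Proof:** Let $y$ attain (5). Write $y^p=\sum_i\pi_ix_i^p$, where $\pi$ is a positive probability vector, $x_i\ge0$ and $\sigma(x_i)\le1$. Choose $\bar q\ge0$ with $\sigma^*(\bar q)=1$ and $\langle\bar q,y\rangle=M$. Define the probability vector $\nu(\omega)=\bar q(\omega)y(\omega)/M$ on $[r]$.

On the support of $\nu$, put $R_i=x_i^p/y^p$. Then

$$\sum_i\pi_iR_i(\omega)=1,\qquad\mathbb E_\nu R_i\le1. \tag{8}$$

The equality is immediate. For the inequality, $(1-t)y^p+tx_i^p$ belongs to $\mathcal C(\sigma)$ for $t\in[0,1]$. Pairing its $p$th root with $\bar q$ gives $\mathbb E_\nu(1-t+tR_i)^{1/p}\le1$. Now differentiate at $t=0$.

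By (8), $P(i,\omega)=\pi_i\nu(\omega)R_i(\omega)$ is a probability distribution. Let $I=\mathbb E_P\ln R$, its relative entropy with respect to $\pi\otimes\nu$. If $I=0$, then $x_i=y$ on the support of $\nu$, which gives $M\le\langle\bar q,x_i\rangle\le1$. Hence $I>0$.

For words $\mathbf i,\boldsymbol\omega$ of length $k$, let $R_{\mathbf i}(\boldsymbol\omega)=\prod_tR_{i_t}(\omega_t)$. There are $\kappa>1$ and $\gamma>0$, independent of $k$, with

$$P^{\otimes k}(\tau\le R\le\kappa\tau)\ge\gamma/\sqrt{k+1}. \tag{9}$$

Indeed, $\ln R$ is a sum of $k$ bounded i.i.d. variables of mean $I$. If they are constant, (9) is trivial. Otherwise, for large $k$, the Berry–Esseen theorem bounds the probability below by $(c_1\ln\kappa-c_2)/\sqrt k$, where $c_1,c_2>0$ do not depend on $\kappa$. This suffices for large $\kappa$. Enlarging $\kappa$ makes the probability positive for the finitely many remaining $k$.

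Let $B(\mathbf i)=\{\boldsymbol\omega\in\operatorname{supp}\nu^{\otimes k}:R_{\mathbf i}(\boldsymbol\omega)\ge\tau\}$ and $\beta(\boldsymbol\omega)=\pi^{\otimes k}\{\mathbf i:\boldsymbol\omega\in B(\mathbf i)\}$. From (8), Markov's inequality and (9),

$$\nu^{\otimes k}(B(\mathbf i))\le\frac1\tau,\qquad\beta\le\frac1\tau,\qquad\mathbb E_{\nu^{\otimes k}}\beta\ge\frac{\gamma}{\kappa\tau\sqrt{k+1}}.$$

Draw $\lfloor\tau\rfloor$ words $\mathbf i_a$ independently from $\pi^{\otimes k}$. The sets $B(\mathbf i_a)$ cover $\boldsymbol\omega$ with probability $1-(1-\beta)^{\lfloor\tau\rfloor}\ge\tau\beta/4$. For some draw, their union therefore has measure at least $\eta=\gamma/(4\kappa\sqrt{k+1})$.

Split this union into disjoint sets $B_a\subseteq B(\mathbf i_a)$. Those of measure below $\eta/(2\tau)$ have total measure at most $\eta/2$, and no $B_a$ has measure above $1/\tau$. Hence at least $\eta\tau/2$ of them have measure at least $\eta/(2\tau)$. For these, set

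$$X_a=\tau^{1/p}\,y^{\otimes k}\,\mathbf 1_{B_a},\qquad q=\bar q^{\otimes k}.$$

If $\mathbf i_a=(i_1,\dots,i_k)$, then $X_a\le x_{i_1}\otimes\dots\otimes x_{i_k}$. Thus (2) gives $\sigma_k(X_a)\le1$ and $\sigma_k^*(q)=1$. Finally,

$$\langle q,X_a\rangle=\tau^{1/p}M^k\nu^{\otimes k}(B_a)\ge\tfrac\eta2M^k\tau^{-1/p'}.$$

Take $c=\gamma/(8\kappa)$. □

### 3.3 A Limit for All Grouping Methods

We divide the tree into three layers. In the bottom layer, risks of different groups that share a node are far from additive. In the middle layer, risks at different nodes add up. The total risk is therefore small if the groups can all place their costs at the same middle nodes. A short top layer provides so many placements that a method cannot rule out a common one.

**Proposition 4:** Let $n=s+k+h$, let $\mathcal S$ have $J$ groups, and let $m\ge1$ and $b_1,b_2,\delta>0$. Suppose that:

(i) there are $q\ge0$ with $\rho_k^*(q)\le1$ and vectors $X_1,\dots,X_Q\ge0$ with disjoint supports, $\rho_k(X_a)\le1$ and $\langle q,X_a\rangle\ge b_1$;

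(ii) there is $Y\in\mathbb R_+^\Omega$ with $\varrho_u(Y)\le1$ and $\varrho_u(Y\mathbf 1_{S_j})\ge b_2$ for all $u\in[r]^{s+k}$ and $j\in[J]$;

(iii) $\delta^2r^s>\ln(3mN^2)$.

Then, for every grouping method with at most $m$ solves, there is an instance on which

$$LB\le1\qquad\text{and}\qquad z^*=z_{\mathcal S}\ge b_1b_2J\Big(1-\frac J{2Q}-\delta\Big).$$

**Proof:** *A family of placements.* Put $K=(3mN^2)^2$. Choose maps $\phi_1,\dots,\phi_K:[r]^s\to[Q]$ independently and uniformly. For distinct indices $i_1,\dots,i_J$, consider

$$V=\sum_{v\in[r]^s}\big|\{\phi_{i_1}(v),\dots,\phi_{i_J}(v)\}\big|.$$

Counting colliding pairs gives $\mathbb EV\ge r^sJ(1-J/(2Q))$. The number $V$ depends on $Jr^s$ independent symbols, and changing one symbol changes it by at most one. The bounded differences inequality [McDiarmid, 1989] and (iii) give

$$\Pr(V<\mathbb EV-\delta Jr^s)\le\exp(-2\delta^2Jr^s)<K^{-J}.$$

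We can thus fix the maps so that every choice of $J$ distinct indices satisfies

$$V\ge r^sJ\big(1-J/(2Q)-\delta\big). \tag{10}$$

*The instances.* For a scenario $\omega$ passing through $(v,w)\in[r]^s\times[r]^k$, put

$$W^i(\omega)=X_{\phi_i(v)}(w)\,Y(\omega).$$

By (i), (ii) and (3), $\varrho(W^i)\le1$.

Nonempty sets $A_1,\dots,A_J\subseteq[K]$ define an instance as follows. The first-stage decision is an integer vector $x\in[K]^J$, which is carried unchanged through the stages. In a scenario $\omega\in S_j$, the last stage requires $x_j\in A_j$ and charges $W^{x_j}(\omega)$. There are no other costs. Different groups constrain different coordinates, so $z^*=z_{\mathcal S}$.

If the $A_j$ have a common element, then $z^*\le1$. Suppose instead that they are pairwise disjoint, and let $Z$ be the cost of a feasible $x$. The coordinates of $x$ are then distinct. Put $\Sigma(v)=\{\phi_{x_j}(v):j\in[J]\}$. By (ii), monotonicity and the disjointness of the supports of the $X_a$,

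$$\varrho_{(v,w)}(Z)\ge b_2\max_jX_{\phi_{x_j}(v)}(w)=b_2\sum_{a\in\Sigma(v)}X_a(w).$$

Pairing with $q$ gives $\varrho_v(Z)\ge b_1b_2|\Sigma(v)|$. Since $\rho_s\ge\mathbb E$, inequality (10) gives the claimed lower estimate of $z^*$. It remains to find pairwise disjoint sets on which the method returns $LB\le1$.

*Counting transcripts.* Answer each solve with the lexicographically smallest optimal $x$, which also determines the returned cost vector. A run is determined by its sequence of answers, called its transcript. There are at most $K^{Jm}$ transcripts.

An answer for group $j$ depends on the instance only through $A_j$. Hence, if $J$ instances share a transcript, the instance that takes $A_j$ from the $j$th of them has that transcript too.

Fix a transcript with $LB>1$. Let $\bar A_j$ be the union of the sets $A_j$ over all instances with this transcript. If the $\bar A_j$ had a common element, some instance with this transcript would have $z^*\le1$, contradicting validity. So each $i\in[K]$ is missing from some $\bar A_j$. Of the $J^K$ ways to assign the elements of $[K]$ to disjoint sets $A_1,\dots,A_J$, at most $(J-1)^K$ produce this transcript.

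At most $J(J-1)^K$ assignments leave a set empty. The fraction of assignments that leave a set empty or give $LB>1$ is therefore at most

$$(K^{Jm}+J)(1-1/J)^K\le\exp(2Jm\ln K-K/J)<1,$$

because $\ln K\le\sqrt K$ and $2J^2m<\sqrt K$. Any remaining assignment gives the required instance. □

**Theorem 2:** If $\Gamma>1$, there is $c>0$, depending only on $r$ and $\rho$, such that for all $n,m\ge1$ some partition $\mathcal S$ satisfies

$$\Lambda(\mathcal S,m)\ge\frac{c\,\Gamma^n}{n^{3/2}(n+\ln m)}.$$

This holds even if the loss is measured only on instances with $z_{\mathcal S}=z^*$.

**Proof:** Let $\delta=1/4$, and let $s$ be the smallest integer satisfying (iii). Then $s\ge1$ and

$$\Gamma^s\le r^s\le16r\ln(3mN^2)=O(n+\ln m). \tag{11}$$

If $s>n$, the claim follows from (11) because the loss is at least one. Suppose $s\le n$.

Take $p$ as in (6). Proposition 3 applies to both $(\rho,p)$ and $(\rho^*,p')$, each with $M=\Gamma$. Let $I_1$ and $I_2$ be the two exponents and $c_0$ the smaller of the two constants. Put

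$$k=\Big\lfloor\frac{(n-s)I_2}{I_1+I_2}\Big\rfloor,\qquad h=n-s-k,\qquad\tau_1=e^{kI_1},\qquad\tau_2=e^{hI_2}.$$

Then $|\ln(\tau_1/\tau_2)|\le I_1+I_2$, and $k+1,h+1\le n$.

The first application, at depth $k$, gives vectors as in (i) with $b_1=c_0\Gamma^k\tau_1^{-1/p'}/\sqrt n$. The second, at depth $h$, gives $y\ge0$ with $\rho_h(y)\le1$ and disjointly supported $q_j\ge0$ such that

$$\rho_h^*(q_j)\le1,\qquad\langle q_j,y\rangle\ge b_2=c_0\Gamma^h\tau_2^{-1/p}/\sqrt n.$$

Discard members of the larger family, so that both have the same size $J=Q\ge c_0\min(\tau_1,\tau_2)/\sqrt n$.

Partition $[r]^h$ into sets $F_j\supseteq\operatorname{supp}q_j$, $j\in[J]$. Let $S_j=[r]^{s+k}\times F_j$, and let $Y(u,\cdot)=y$ for every $u\in[r]^{s+k}$. Condition (ii) follows from (2). Proposition 4 now gives

$$\Lambda(\mathcal S,m)\ge\frac{b_1b_2J}4\ge\frac{c_0^3\,e^{-I_1-I_2}}{4\,n^{3/2}}\,\Gamma^{n-s}.$$

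The result follows from (11). □

Theorems 1 and 2 prove (1). In particular, $\max_{\mathcal S}\Lambda(\mathcal S,m_n)^{1/n}\to\Gamma$ whenever $m_n\ge4N^2$ and $\ln\ln m_n=o(n)$.

### 3.4 Partitions with a Fixed Number of Groups

The simple bound

$$LB=\max_j\min_{Z\in\mathcal K_j}\varrho(Z) \tag{12}$$

is valid by monotonicity, and has loss at most $J$ by subadditivity. Over long horizons, this guarantee is the best possible for any partition that spreads its groups across the tree. Let $e_1$ be the first unit vector.

**Theorem 3:** Suppose $\rho\ne\mathbb E$ and $\rho(e_1)<1$. Fix $J$. For each large $n$, let $\mathcal S_n$ be a partition into $J$ groups such that every node of depth $\lfloor n/2\rfloor$ has a descendant in every group. If $J\le m_n\le\exp(N^{1/3})$, then $\Lambda(\mathcal S_n,m_n)\to J$.

**Proof:** By (12), only the lower estimate is needed. Fix $Q\ge J$ and $\delta\in(0,1/2)$.

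Let $\nu\ne\nu'$ be probability vectors on $[r]$. Divide $k$ coordinates into $Q$ equal blocks. Let $\nu_a$ be the product distribution that uses $\nu'$ in block $a$ and $\nu$ elsewhere. By the law of large numbers, for every sufficiently large multiple $k$ of $Q$ there are disjoint sets $B_a\subseteq[r]^k$ with $\nu_a(B_a)\ge1-\delta$. We use this construction twice, with the same fixed $k$, and put $s=\lfloor n/2\rfloor-2k$.

For (i), choose a probability vector $\bar q$ with $\rho^*(\bar q)\le1$ and $\bar q_1=\rho(e_1)$. It exists by the dual representation of $\rho$. Take $\nu=\bar q$ and $\nu'=e_1$. Form the tensor product with factor $e_1/\bar q_1$ in block $a$ and $\mathbf 1$ elsewhere, and let $X_a$ be its restriction to $B_a$. Each factor has risk one, so $\rho_k(X_a)\le1$. Moreover, $\langle\bar q^{\otimes k},X_a\rangle=\nu_a(B_a)\ge1-\delta$.

For (ii), take distinct probability vectors $\nu,\nu'$ of dual norm at most one. They exist because $\rho\ge\mathbb E$ and $\rho\ne\mathbb E$. By (2), the resulting sets $B'_1,\dots,B'_J$ satisfy $\rho_k(\mathbf 1_{B'_j})\ge1-\delta$. For each $u\in[r]^{s+k}$ and $w\in B'_j$, select one scenario of $S_j$ below $(u,w)$. Give it the value of $Y$ that makes $\varrho_{(u,w)}(Y)=1$, and let $Y$ vanish on all unselected scenarios. Then $\varrho_u(Y)\le1$ and $\varrho_u(Y\mathbf 1_{S_j})=\rho_k(\mathbf 1_{B'_j})\ge1-\delta$.

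Condition (iii) holds for large $n$, because $r^s$ has order $N^{1/2}$. Proposition 4 gives

$$\liminf_n\Lambda(\mathcal S_n,m_n)\ge(1-\delta)^2J\big(1-J/(2Q)-\delta\big).$$

Let $Q\to\infty$ and $\delta\to0$. □

The partition *index2* deals consecutive scenarios to the groups in cyclic order. It meets the hypothesis as soon as $r^{\lceil n/2\rceil}\ge J$. A uniformly random assignment of scenarios to $J$ groups meets it with probability tending to one.

## 4 The Rate for Mean-CVaR

Let $\rho=(1-\epsilon_1)\mathbb E+\epsilon_1\mathrm{CVaR}_\alpha$, with $0<\epsilon_1\le1$ and $0<\alpha<1$. Put $\epsilon_2=\epsilon_1\alpha/(1-\alpha)$ and

$$g(t)=\min\{(1+\epsilon_2)t,\ 1-(1-\epsilon_1)(1-t)\},\qquad\mu_i=r\Big(g\big(\tfrac ir\big)-g\big(\tfrac{i-1}r\big)\Big).$$

Then $\rho(x)$ is the maximum of $\mathbb E[\tilde\mu x]$ over the rearrangements $\tilde\mu$ of $\mu$. In particular, $\rho(\mathbf 1_A)=g(|A|/r)$.

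Assume that $\rho$ is not the maximum. Then $1<\mu_1<r$, so Theorem 3 applies and $\theta=\log_r\mu_1$ lies in $(0,1)$. In this section, $p=1/(1-\theta)$ and $\|x\|_t=(\mathbb E[x^t])^{1/t}$.

**Proposition 5:** We have $\Gamma\ge\|\mu\|_{1/\theta}>1$. If $r^{\epsilon_1}\ge1+\epsilon_2$, then $\Gamma=\|\mu\|_{1/\theta}$, and for every partition the bound

$$LB=\Big(\sum_{j=1}^J\min_{Z\in\mathcal K_j}\mathbb E[Z^p]\Big)^{1/p} \tag{13}$$

is valid and has loss at most $\Gamma^n$.

**Proof:** Put $\Gamma_0=\|\mu\|_{1/\theta}$. It exceeds one because $\mu$ is nonconstant with mean one. Hölder's inequality gives $\rho(x)\le\Gamma_0\|x\|_p$ for $x\ge0$, with equality for some $x$ with $\|x\|_p=1$.

Split this $x$ into its coordinates. Since $\rho(e_i)=r^{-1/p}$, this shows that $M^{(p)}(\rho)\ge\Gamma_0$. The $p$th powers of the $r$ cyclic shifts of $x$ sum to $r\mathbf 1$, which shows that $M_{(p)}(\rho)\ge\Gamma_0$. The monotonicity of the two constants now gives $\Gamma\ge\Gamma_0$.

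Suppose $r^{\epsilon_1}\ge1+\epsilon_2$. Since $\mu_1\le1+\epsilon_2$, we have $\theta\le\epsilon_1$. For $t\in[1/r,1]$,

$$t^{1-\theta}\le r^\theta t\le(1+\epsilon_2)t,\qquad t^{1-\theta}\le1-(1-\theta)(1-t)\le1-(1-\epsilon_1)(1-t).$$

Thus $\|\mathbf 1_A\|_p\le\rho(\mathbf 1_A)$ for all $A\subseteq[r]$. Every $x\ge0$ is a nonnegative combination of the indicators of its upper level sets, and $\rho$ is additive on this combination. Hence

$$\|x\|_p\le\rho(x)\le\Gamma_0\|x\|_p.$$

It follows that both $M^{(p)}(\rho)$ and $M_{(p)}(\rho)$ are at most $\Gamma_0$, so $\Gamma=\Gamma_0$. Nesting gives $\|Z\|_p\le\varrho(Z)\le\Gamma^n\|Z\|_p$. Finally, (13) is the minimum of $\|\sum_jZ^j\|_p$ over $Z^j\in\mathcal K_j$. Therefore $LB\le z_{\mathcal S}\le\Gamma^nLB$. □

Gotoh and Uryasev [2016] study one-step comparisons between CVaR and $\ell_p$ norms. What Theorem 2 adds is optimality. When $r^{\epsilon_1}\ge1+\epsilon_2$, the $J$ independent solves in (13) have the same worst-case growth rate as the best adaptive method with $\exp(e^{o(n)})$ solves.

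If, in addition, $(1-\alpha)r$ is an integer, then $\theta=\log_r(1+\epsilon_2)$ and

$$\Gamma=\big((1-\alpha)r+\alpha(1-\epsilon_1)^{1/\theta}\big)^\theta.$$

For pure CVaR this becomes $\Gamma^n=N^{\theta(1-\theta)}$. Table 1 evaluates the formula for $r=30$ and the nine risk settings used by Mahmutoğulları et al. [2016]. In two settings the condition on $r$ fails, and Proposition 5 gives only a lower estimate.

| | $\epsilon_1=0.8$ | $\epsilon_1=0.5$ | $\epsilon_1=0.3$ |
|---|---|---|---|
| $\alpha=0.9$ | 2.00 | $\ge1.79$ | $\ge1.59$ |
| $\alpha=0.8$ | 2.13 | 1.79 | 1.52 |
| $\alpha=0.7$ | 1.97 | 1.65 | 1.41 |

Table 1: The asymptotic worst-case loss per stage, $\Gamma$, for $r=30$.

## 5 Conclusion

On uniform trees with fixed branching and nonnegative costs, a nested risk measure limits scenario grouping even when relaxing nonanticipativity between groups costs nothing. For the worst partition, the best possible loss grows at the rate $\Gamma$, which is determined by the one-step risk measure alone. For mean-CVaR with $r^{\epsilon_1}\ge1+\epsilon_2$, one moment-minimization problem per group attains this rate.

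These are worst-case results for long horizons and black-box subproblems, so they are compatible with small gaps on short lot sizing instances. Two questions remain open. One is whether a single round of solves attains the rate $\Gamma$ outside the range of Proposition 5. The other is which structural assumptions on the stage costs remove the exponential loss.
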